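# Falsifiability without Randomization: Sharp Bounds for Prequential Contracts on Stationary and Exchangeable Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Olszewski and Sandroni (2011) show that an ignorant expert escapes falsification by drawing his theory at random. This paper asks what he can achieve when randomizing is of no use to him. There are $n$ outcomes per period, and he may announce any theory. Contracts are bounded, Borel and prequential: they depend only on the realized outcomes and the forecasts made along them. Normalize losses to $[0,1]$, and suppose that a truthful expert expects to lose at most a small $\delta$. If the ignorant expert knows only that the data are stationary, one falsifiable theory holds his expected loss to about $1/L$, where $L=\log_n(1/\delta)$. A matching test shows that the optimal bound is $1/(L-\log_n L+O(1))$. If he knows that the data are exchangeable, the optimal bound has order $\delta L$ for two outcomes, $\delta L\log L$ for three, and $\delta L^{(n-1)/2}$ for more.

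---

Popper asked that a scientific theory forbid something. Olszewski and Sandroni (2011) examine this demand in a contracting problem. A tester, Alice, pays a potential expert, Bob, for a falsifiable theory and fines him if it is falsified. They show that a Bob who knows nothing can draw a falsifiable theory at random so that, whatever the data, he is unlikely to be fined. Contracts that reward him when his theory is verified do no better.

These conclusions depend on when Bob contemplates the worst case. He must do so before he randomizes, so that his lottery hedges his ignorance. Olszewski and Sandroni point out that the conclusions fail if he does so afterwards, since every falsifiable theory is falsified by some data. Whether a lottery hedges ambiguity is a matter of preference (Saito 2015; Ke and Zhang 2020). A defender of Popper may therefore reply that falsification deters any expert who judges the theory he has actually signed.

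This reply assumes that Bob fears every sequence of data. Suppose instead that he believes in the uniformity of nature, in the weak sense that the data are stationary. The process may still be deterministic, or have arbitrarily long memory, and it may be the worst one for the theory he announces.

We consider bounded Borel contracts that are *prequential*, meaning that Alice uses only the realized outcomes and the forecasts made along them. The fine for falsification is of this kind, and so are payments based on calibration tests. Normalize Bob's loss to $[0,1]$, and suppose that a truthful expert always expects to lose at most $\delta$.

The first result is that stationarity can replace randomization. If $\delta$ is small, a single theory has a small expected loss under every stationary process. The theory can be required to be falsifiable, though it need not itself be stationary. If $\delta=0$ and falsifiability is not required, a single theory has zero loss almost surely under every stationary process.

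The second result is a lower bound showing how far this can go. For $\delta<1/n$, let $\alpha$ be the smallest bound on his expected loss that Bob can approach against all such contracts. Then

$$L-\log_n L-2\ \le\ \frac1\alpha\ \le\ L-\log_n L+5,\qquad L=\log_n(1/\delta).$$

A randomizing expert can hold his risk near $\delta$, so giving up the lottery is expensive. With two outcomes and $\delta=2^{-20}$, about one in a million, Propositions 1 and 3 place $\alpha$ between $1/18$ and $1/14$.

The third result concerns exchangeable data, the structured class on which Olszewski and Sandroni focus. There, giving up the lottery multiplies Bob's risk only by a polylogarithmic factor. We determine its order as $\delta\to0$, which takes different forms for two, three, and four or more outcomes.

### Related literature

Randomized manipulation of tests begins with Foster and Vohra (1998). It was extended by Sandroni (2003), Vovk and Shafer (2005) and Olszewski and Sandroni (2008), and to all Borel prequential tests by Shmaya (2008). Oakes (1985) and Dawid (1985) show that no deterministic forecaster is calibrated on all sequences.

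The deterministic results closest to ours restrict the test. Kakade and Foster (2008), Vovk, Takemura and Shafer (2005) and Foster and Hart (2018) allow arbitrary data, but need continuity in the forecasts. Universal predictors for stationary processes (Ornstein 1978; Algoet 1992) meet particular long-run criteria, although none has forecast errors that vanish almost surely under every ergodic process (Ryabko 1988). To my knowledge, neither deterministic manipulation of arbitrary prequential tests under stationarity nor the rates above have been obtained before.

Sandroni and Shmaya (2013) and Pomatto (2021) screen experts by restricting the theories that may be announced. Here stationarity and exchangeability restrict only the scenarios that Bob fears. Whitmeyer and Zhang (2023) give a different defense of falsifiability, based on information acquisition. The general idea that observations can stand in for a lottery goes back to Dvoretzky, Wald and Wolfowitz (1951), who work with finitely many atomless distributions. Our classes are infinite and contain deterministic processes. Other borrowed tools are credited where they are used.

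### Motivating Idea: Forbidding One Sequence

Suppose that Bob must declare one sequence of colors impossible for the first $\ell$ swans. If informed, he names a least likely sequence, and is falsified with probability at most $\delta=n^{-\ell}$. If uninformed, he achieves $\delta$ by naming a sequence at random. Without randomizing, he is falsified for sure in the worst case.

Now let the data be stationary, and let Bob forbid $\ell-1$ white swans followed by a black one. Two occurrences of this sequence cannot overlap. The events that it starts at dates $1,\dots,\ell$ are therefore disjoint and equally likely, so Bob's risk is at most $1/\ell$.

He cannot do better. Whatever he forbids, Nature can repeat it forever and start at a random point of the cycle. His risk is thus exactly $1/\ell=1/\log_n(1/\delta)$. We shall see that no prequential contract, however elaborate, is much harder than this one.

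## I. Basic Definitions

The set $S$ of outcomes has $n\ge2$ elements, two of which are called $0$ and $1$. A path is $s=(s^1,s^2,\dots)\in\Omega=S^\infty$, and $s_t=(s^1,\dots,s^t)$. Concatenation of histories is written by juxtaposition. Let $\lambda$ be the uniform i.i.d. process. Logarithms without a subscript are natural.

A *theory* $f$ assigns a forecast $f(h)\in\Delta(S)$ to every finite history $h$, and induces a measure $P_f$ on $\Omega$. It is *falsified* on $s$ if $P_f(s_t)=0$ for some $t$. Following Olszewski and Sandroni, it is *falsifiable* if every history has an extension of $P_f$-probability zero. Equivalently, the support of $P_f$ is nowhere dense.

A *record* is a finite or infinite sequence $(p_1,a_1,p_2,a_2,\dots)$ of forecast-outcome pairs. The record of $f$ on $s$ is

$$z_f(s)=(f(\varnothing),s^1,f(s_1),s^2,\dots),$$

and $z_f(h)$ is defined likewise for finite $h$. For any function $F$ of records, write $F_f=F\circ z_f$.

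**Definition 1.** *A prequential loss is a Borel function $\varphi$ from infinite records to $[0,1]$. It is a test if it takes only the values $0$ (accept) and $1$ (reject). It has level $\delta$ if $E^{P_f}\varphi_f\le\delta$ for every theory $f$.*

Bob's payoff is $u-d\varphi_f(s)$, where $u$ is a fee and $d>0$ is the maximal penalty. Every bounded Borel payoff that depends only on the record has this form. This includes prequential verification contracts, in which Bob is rewarded as the data arrive, and prequential refutation contracts, in which he is fined. An informed expert accepts a contract of level $\delta$ whenever $u>d\delta$.

The uninformed expert considers a set $\Theta$ of processes possible, and computes the worst case after his theory is selected. Lotteries are then useless to him. He accepts if and only if some theory $f$ satisfies

$$u-d\sup_{P\in\Theta}E^P\varphi_f>0 .$$

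The greatest risk that Alice can impose on him at level $\delta$ is

$$\alpha_\Theta(\delta)=\sup_{\varphi\text{ of level }\delta}\ \inf_f\ \sup_{P\in\Theta}E^P\varphi_f. \tag{1}$$

We write $\alpha_{\rm st}$ when $\Theta$ consists of all stationary processes, and $\alpha_{\rm ex}$ when it consists of all exchangeable ones.

Call an outcome an *upset* if it is the least likely outcome under the current forecast, with ties broken by a fixed order on $S$. The test that rejects when the first $\ell$ outcomes are all upsets has level $n^{-\ell}$, and it rejects every theory on some path. Hence $\alpha_\Theta(\delta)=1$ for all $\delta>0$ when $\Theta$ is unrestricted. Taking $\ell=1$ and a constant path shows that $\alpha_{\rm st}(\delta)=\alpha_{\rm ex}(\delta)=1$ for $\delta\ge1/n$.

## II. Stationarity in Place of Randomization

For $0<\delta<1/n$, let $\beta(\delta)$ be the unique $\beta\in(\delta,1)$ such that

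$$\beta\log\frac\beta\delta+(1-\beta)\log\frac{1-\beta}{1-\delta}=\log n. \tag{2}$$

Then $\beta(\delta)\to0$ as $\delta\to0$. Put $\beta(0)=0$.

**Proposition 1.** *Let $\varphi$ be a prequential loss of level $\delta<1/n$. For every $\eta>0$ there is a theory $f$ such that*

$$E^P\varphi_f\le\beta(\delta)+\eta\quad\text{for every stationary }P .$$

*If $\delta=0$, there is a theory $f$ with $E^P\varphi_f=0$ for every stationary $P$.*

The loss may be discontinuous in the forecasts and may depend on the whole infinite record. The theory depends on the contract, but not on $P$.

### A. *Intuition for Proposition 1*

A prequential loss can be represented by a gambler who bets against Bob at the odds he quotes. If the level is small, Bob suffers a substantial loss only when her capital grows by a large factor. Her bet after history $h$ amounts to a rival forecast. Her capital is multiplied by at most the ratio of her probability for the realized outcome to his.

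Bob cannot simply adopt her forecast, because she would then change it. He can adopt the forecast that she *would have made had the record begun one period later*. That forecast responds only to his own forecasts at shorter histories, so there is no circularity.

Under stationarity, a record that begins one period later has the same distribution. Bob therefore predicts as well with $t+1$ observations as the gambler does with $t$. Her expected logarithmic gain in each period is at most the next reduction in his expected logarithmic loss. That loss starts at $\log n$ and never becomes negative. So her expected logarithmic gain over the entire future is at most $\log n$.

Charging each successful objection to a fall in a bounded loss is familiar from multicalibration (Hébert-Johnson, Kim, Reingold and Rothblum 2018). Here the shift in time carries out the successive corrections, without any knowledge of the distribution.

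### B. *Falsifiability and Stronger Criteria*

Alice may also insist that the theory forbid enough. A *criterion* is a nonempty family $\mathcal K$ of nonempty closed subsets of $\Omega$. A theory *meets* it if the support of $P_f$ belongs to $\mathcal K$.

A *relabeling* is a bijection $g$ of $\Omega$ given by $(gs)^{t+1}=g_{s_t}(s^{t+1})$, where each $g_h$ is a permutation of $S$. Relabelings form a group. A criterion is *neutral* if it is closed under relabelings, so that it gives no special role to any color. Define its *cost* by

$$\delta_{\mathcal K}=\inf_{K\in\mathcal K}\,(1-\lambda(K)).$$

This is the risk of falsification that the criterion imposes on an expert who knows that the process is $\lambda$.

**Proposition 2.** *Let $\mathcal K$ be a neutral criterion, and let $\varphi$ be a prequential loss of level $\delta$, with $\delta+\delta_{\mathcal K}<1/n$. For every $\eta>0$ there is a theory $f$ that meets $\mathcal K$ and satisfies*

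$$E^P\max\{\varphi_f,\ \mathbf 1_{\{f\text{ is falsified}\}}\}\le\beta(\delta+\delta_{\mathcal K})+\eta\quad\text{for every stationary }P .$$

Falsifiability is neutral. Its cost is zero, because closed nowhere dense sets can have $\lambda$-measure arbitrarily close to one. So, on stationary data, Proposition 1 of Olszewski and Sandroni (2011) holds without randomization. Moreover, adding their falsification contract to any prequential test leaves the bound $\beta(\delta)$ unchanged.

### C. *Multiple Testers*

Proposition 1 has a counterpart that makes no assumption on the data. Suppose that a new tester arrives each period. Each applies the same test to the same theory, using the data since her own arrival. Say that she *has rejected* if the test rejects every continuation of her record.

**Corollary 1.** *For every prequential test of level $\delta<1/n$ and every $\eta>0$, there is a theory with the following property. On every path and at every date $N$, at most $(\beta(\delta)+\eta)N$ of the first $N$ testers have rejected.*

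## III. Lower Bounds

The next result shows that Proposition 1 is sharp in its first two asymptotic terms.

**Proposition 3.** *Let $k\ge0$ and $r\ge1$ be integers with $n^k\le r+1$. There is a prequential test with a finite horizon and level $n^{-(k+r)}$ such that every theory is rejected with probability at least $1/(r+2)$ under some stationary process. Consequently, for $0<\delta<1/n$ and $L=\log_n(1/\delta)$,*

$$L-\log_nL-2\ \le\ \frac1{\alpha_{\rm st}(\delta)}\ \le\ L-\log_nL+5. \tag{3}$$

This determines, to within seven times the fee $u>0$, the penalty that Alice needs on stationary data. If $d/u<L-\log_nL-2$, the uninformed expert accepts every prequential contract of level $\delta$. If $L-\log_nL+5\le d/u<1/\delta$, some such contract is accepted by the informed expert and refused by the uninformed one.

A test with a finite horizon can be administered either by rewarding acceptance or by fining rejection. So (3) holds both for prequential verification contracts and for prequential refutation contracts.

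### A. *Intuition for Proposition 3*

A periodic path with a random starting point can be viewed as a crowd of testers who begin watching at different dates. Suppose that each rejects after upsets on $\ell$ checked dates. Nature can serve them one at a time, spending $\ell$ periods on each. This gives the fraction $1/\ell$ of the motivating example.

Nature does better if all testers make their first $k$ checks on the same dates. At negligible cost, she can give $k$ upsets to a fraction $n^{-k}$ of them. When $n^k$ is about $\ell$, this leaves as many testers as she has time to serve, and each needs only $\ell-k$ further upsets.

The difficulty is that Bob determines which testers remain, and each must learn from the data when her turn comes. Listing them would take about $k$ symbols per tester and cancel the gain. But Nature need only give distinct turns to those who remain, and it does not matter which turns the others receive. A perfect hash function (Fredman and Komlós 1984) does this with fewer than two symbols per tester served.

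### B. *Exchangeability*

Define

$$\kappa_n(x)=\begin{cases}x&\text{if }n=2,\\ x\log x&\text{if }n=3,\\ x^{(n-1)/2}&\text{if }n\ge4.\end{cases}$$

**Proposition 4.** *There are constants $c,C>0$, depending only on $n$, such that for all sufficiently small $\delta>0$ and $L=\log_n(1/\delta)$,*

$$c\,\delta\,\kappa_n(L)\ \le\ \alpha_{\rm ex}(\delta)\ \le\ C\,\delta\,\kappa_n(L).$$

*The lower bound is obtained by a prequential loss with a finite horizon and graded penalties.*

Once the observed history is very unlikely under every i.i.d. law, it serves Bob as a private lottery. He is exposed only before that point. During this initial stretch he must insure against all the laws that the data can distinguish, and his risk is multiplied by their number.

Consider laws under which all outcomes but one have total probability about $2^{-j}$. The initial stretch then contains about $L/j$ rare observations, which distinguish about $(L/j)^{(n-1)/2}$ such laws. The sum over $j\le L$ has order $\kappa_n(L)$. With two outcomes it is dominated by laws under which black swans are very rare. With four or more, it is dominated by laws under which no color is overwhelmingly likely.

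### C. *The Role of the Assumptions*

**The contract must be prequential.** Fix $\varepsilon>0$ and at least $1/\varepsilon$ distinct i.i.d. laws. For a large horizon there are disjoint events, one for each law, each having probability at least $1-\varepsilon$ under its own law. Reject $f$ on whichever of these events is least likely under $P_f$. A truthful expert is rejected with probability at most $\varepsilon$, but every theory is rejected with probability at least $1-\varepsilon$ under some i.i.d. law. This rule uses forecasts at histories that did not occur, and it can be written as a verification contract. So Proposition 2 of Olszewski and Sandroni (2011), which covers all verification contracts, does need randomization, even on i.i.d. data.

**Noise does not replace stationarity.** Let $\Theta$ contain all processes whose conditional probabilities lie within $\varepsilon$ of uniform. Nature can then raise the probability of an upset above $1/n$ by a fixed amount in every period. The test that rejects when the upper limiting frequency of upsets exceeds $1/n$ has level zero. It rejects every theory almost surely under some member of $\Theta$.

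**Bob's theory is not required to lie in $\Theta$.** For falsifiability this freedom is necessary. A stationary falsifiable theory forbids some word at all dates, and is almost surely falsified under $\lambda$.

## IV. Conclusion

The case against falsifiability as a screening device does not rest entirely on an expert's willingness to hedge with a lottery. If he believes that the data are stationary, one falsifiable theory protects him against any given prequential test of sufficiently small level. The protection is much weaker than a lottery's: a risk of $\delta$ becomes a risk of about $1/\log_n(1/\delta)$, and some tests force this loss. Under exchangeability, the risk grows only by a polylogarithmic factor. The exact bounded term in (3) and the constants in Proposition 4 remain open.

## APPENDIX

### A. *Proof of Proposition 1 and Corollary 1*

A *capital process* is a nonnegative real function $Q$ of finite records such that

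$$\sum_{a\in S}p(a)\,Q(z,p,a)\le Q(z)\quad\text{for all }z\text{ and }p. \tag{A1}$$

The first lemma is a version of a known duality; see Vovk and Shen (2010) for events with binary outcomes. The proof, included for completeness, follows the argument of Martin (1998). It uses Borel determinacy (Martin 1975; Kechris 1995, Theorem 20.5). That theorem says that one player has a winning strategy in any infinite two-player win-lose game of perfect information, with arbitrary move sets, whose winning set is Borel in the product of the discrete topologies.

**Lemma A1.** *If $\varphi$ has level $\delta$ and $c>\delta$, there is a capital process $q$ with values in $[0,1]$ such that $q(\varnothing)\le c$ and $\liminf_t q(z_t)\ge\varphi(z)$ for every infinite record $z$. Here $z_t$ consists of the first $t$ pairs of $z$.*

*Proof.* We may assume $c<1$. Consider the following game, with $c_0=c$. In round $t$, player II chooses $p_t\in\Delta(S)$. Player I chooses $v_t\in[0,1]^S$ with $p_t\cdot v_t\le c_{t-1}$. Player II then chooses $a_t\in S$, and $c_t=v_t(a_t)$. Player I wins if $\liminf c_t\ge\varphi(p_1,a_1,\dots)$.

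The game is Borel. A winning strategy for I defines the required $q$ by $q(z_t)=c_t$. So it suffices to rule out a winning strategy for II.

Suppose that II has one. Take a position consistent with it, with current capital $c'$, at which it chooses $p$. Let $\bar v(a)$ be the supremum of $v(a)$ over the legal moves $v$ that II answers with $a$, and let it be zero if there are none. We claim that

$$p\cdot\bar v\ge c'. \tag{A2}$$

Otherwise $v=\min\{1,\bar v+\varepsilon\}$ is legal for some $\varepsilon>0$. If II answers it with $a$, then $v(a)\le\bar v(a)$, which forces $v(a)=1$. Player I can then keep capital $1$ forever and win, a contradiction.

Fix $0<\varepsilon<c-\delta$. We construct a theory $f$ and attach positions consistent with II's strategy to some histories, called live. The empty history gets the initial position. At a live history $h$ of length $t$, let $f(h)$ be II's forecast. If $\bar v(a)>0$, choose a legal $v$ that II answers with $a$ and that satisfies $v(a)\ge\bar v(a)-\varepsilon2^{-t-1}$. Attach the resulting position to $ha$. If $\bar v(a)=0$, then $ha$ and its extensions are dead and receive arbitrary forecasts.

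Let $X(h)$ be the capital at a live history, and zero at a dead one. By (A2), $X(s_t)-\varepsilon2^{-t}$ is a bounded submartingale under $P_f$. So $X(s_t)$ converges almost surely to a limit with mean at least $c-\varepsilon$. On a path that stays live, this limit is below $\varphi_f$, because II wins. On any other path it is zero. Hence $E^{P_f}\varphi_f\ge c-\varepsilon>\delta$, a contradiction. ∎

In the next two lemmas, capital processes need only be defined, and satisfy (A1), for strictly positive forecasts.

**Lemma A2.** *Let $M\ge1$ be a capital process. There is a theory $f$ with strictly positive forecasts such that, for every $N$ and all $s^1,\dots,s^N$,*

$$\sum_{j=1}^N\log M_f(s^j,\dots,s^N)\le N\log\big(nM(\varnothing)\big). \tag{A3}$$

*Moreover, for every stationary $P$,*

$$E^P\liminf_t\log M_f(s_t)\le\log\big(nM(\varnothing)\big). \tag{A4}$$

*Proof.* Let $f(\varnothing)$ be uniform. Once $f$ is defined on histories of length at most $t$, the numbers $M_f(ha)$ are defined for $|h|=t$. For every $b\in S$, put

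$$f(bh)[a]=\frac{f(h)[a]\,M_f(ha)}{\sum_{a'}f(h)[a']\,M_f(ha')}.$$

Note that $b$ is placed *before* $h$. By (A1), the denominator is at most $M_f(h)$. Hence

$$\frac{M_f(ha)}{M_f(h)}\le\frac{f(bh)[a]}{f(h)[a]}.$$

Choose $s^0$ arbitrarily. For $1\le j\le t$, apply this inequality with $h=(s^j,\dots,s^{t-1})$, $a=s^t$ and $b=s^{j-1}$, where $h$ is empty if $j=t$. The right sides telescope in $j$:

$$\prod_{j=1}^t\frac{M_f(s^j,\dots,s^t)}{M_f(s^j,\dots,s^{t-1})}\le\frac{f(s^0,\dots,s^{t-1})[s^t]}{f(\varnothing)[s^t]}\le n .$$

Multiply over $t=1,\dots,N$. For each $j$ the left sides telescope in $t$, which gives (A3).

If $P$ is stationary, taking expectations in (A3) shows that the average of $E^P\log M_f(s_t)$ over $1\le t\le N$ is at most $\log(nM(\varnothing))$. The lower limit of these expectations therefore obeys the same bound. Since $\log M\ge0$, Fatou's lemma gives (A4). ∎

**Lemma A3.** *Let $0\le\delta<1/n$ and $\eta>0$. There is $c>\delta$ such that every capital process $Q$ with $Q(\varnothing)\le c$ admits a theory $f$, with strictly positive forecasts, for which:*

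*(i) $E^P\min\{1,\liminf_tQ_f(s_t)\}\le\beta(\delta)+\eta$ for every stationary $P$;*

*(ii) every history of length $N$ has at most $(\beta(\delta)+\eta)N$ nonempty suffixes at which $Q_f\ge1$.*

*Proof.* Since $\beta(\delta)\to0$ as $\delta\to0$, it suffices to treat $\delta>0$. Write $\beta=\beta(\delta)$, and define $\gamma>0$ by

$$1+\gamma=\frac{\beta(1-\delta)}{\delta(1-\beta)}.$$

Then $1+\gamma\delta=(1-\delta)/(1-\beta)$, and (2) becomes $\log(n(1+\gamma\delta))=\beta\log(1+\gamma)$. Choose $c>\delta$ with

$$\log(n(1+\gamma c))\le(\beta+\eta)\log(1+\gamma).$$

Apply Lemma A2 to $M=1+\gamma Q$. For $x\ge0$ we have $\log(1+\gamma x)\ge\min\{1,x\}\log(1+\gamma)$. Thus (A4) gives (i), and (A3) gives (ii). ∎

*Proof of Proposition 1.* The first assertion follows from Lemmas A1 and A3(i).

If $\delta=0$, take $q_k$ from Lemma A1 with $q_k(\varnothing)\le2^{-k}$, and let $M=1+\sum_{k\ge1}q_k$. By (A1) and induction, $M$ is finite on records with strictly positive forecasts, and it is a capital process on them. It tends to infinity along every such record with $\varphi>0$. By (A4), this event has probability zero for the theory of Lemma A2 under every stationary $P$. ∎

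*Proof of Corollary 1.* Take $q$ from Lemma A1, with $c$ from Lemma A3. Suppose that the test rejects all continuations of $z$. Continue $z$ with uniform forecasts and uniform independent outcomes. Then $q$ is a bounded supermartingale with limit $1$, so $q(z)=1$. Now apply Lemma A3(ii). ∎

### B. *Proof of Proposition 2*

Take $c>\delta+\delta_{\mathcal K}$ from Lemma A3, applied at level $\delta+\delta_{\mathcal K}$. Choose $K\in\mathcal K$, and $q$ as in Lemma A1, such that $1-\lambda(K)+q(\varnothing)\le c$. For a history $y$, let $\rho(y)=\lambda(\Omega\setminus K\mid y)$. Call $y$ *allowed* if it is a prefix of a path in $K$. If $y$ is not allowed, then $\rho(y)=1$.

We translate auxiliary forecasts $w$ into actual forecasts $p$. Each auxiliary record with strictly positive forecasts will either be dead or have a state $(y,z)$. Here $y$ is an allowed history and $z$ is an actual record. The initial state is $(\varnothing,\varnothing)$.

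Given a state $(y,z)$ and an auxiliary forecast $w$, choose a permutation $\pi$ of $S$ such that

$$\sum_aw(a)\,\rho(y\pi(a))\le\rho(y).$$

One exists because the left side averages to $\rho(y)$ over all permutations. Let $G$ be the nonempty set of outcomes $a$ for which $y\pi(a)$ is allowed, and let $p=w(\cdot\mid G)$. After $a\in G$, the new state is $(y\pi(a),(z,p,a))$. After $a\notin G$, the auxiliary record is dead forever.

Put $Q=\rho(y)+q(z)$ in state $(y,z)$, and $Q=1$ on dead records. Since $w\le p$ on $G$, the $w$-expectation of the next value of $Q$ is

$$\sum_{a\in S}w(a)\rho(y\pi(a))+\sum_{a\in G}w(a)\,q(z,p,a)\le\rho(y)+q(z).$$

So $Q$ is a capital process on auxiliary records, with $Q(\varnothing)\le c$.

Lemma A3 supplies an auxiliary theory. Let $f$ announce the corresponding actual forecast at every history that is not dead, and anything elsewhere. The chosen permutations, completed by the identity at dead histories, define a relabeling $g$. A history has positive $P_f$-probability exactly when it is not dead. Since $K$ is closed, the support of $P_f$ is $g^{-1}K$, which belongs to $\mathcal K$.

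On a path that falsifies $f$, the process $Q$ is eventually $1$. On any other path, its lower limit is at least $\varphi_f$. Lemma A3(i) completes the proof. ∎

### C. *Proof of Proposition 3*

**Step 1: Frames.** Let $B=4(r+2)$. Let $J\ge4(k+B)$ be a large multiple of $4$, and put $N=J(r+2)=JB/4$. A *frame* is a word of length $N$ whose last $B$ letters are $1$, and which has $0$ in positions $B,2B,\dots,N-B$. Its only run of $B$ consecutive ones is the final one.

The number of unconstrained positions is

$$N-B-(J/4-1)\ \ge\ k+3J/2+rJ.$$

Among them designate, from left to right, $k$ *common* positions, $3J/2$ *message* positions, and $J$ *slots* of $r$ positions each. Let $I=\{B,\dots,N\}$. Then $|I|\ge J(r+1)\ge Jn^k$.

**Step 2: Hash functions.** There are maps $H_\sigma:I\to\{1,\dots,J\}$, indexed by $\sigma\in S^{3J/2}$, such that every $J$-element subset of $I$ is mapped bijectively by some $H_\sigma$.

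To see this, draw the maps independently and uniformly. One map is bijective on a given subset with probability $J!/J^J\ge e^{-J}$. The probability that some subset has no suitable map is therefore at most

$$2^N\exp\big(-e^{-J}2^{3J/2}\big).$$

This is below one for large $J$, because $2^{3/2}>e$.

**Step 3: The test.** Let $\tau$ be the first date at which $B$ consecutive ones have been observed. If $\tau>N$, accept. Otherwise $\tau\in I$, and Alice treats dates $\tau+1,\dots,\tau+N$ as positions $1,\dots,N$. She reads $\sigma$ from the message positions. She rejects if and only if upsets occur in all $k$ common positions and in all $r$ positions of slot $H_\sigma(\tau)$.

This test is prequential and has horizon $2N$. Whether a date is checked is determined by earlier outcomes. Under $P_f$, an upset has conditional probability at most $1/n$. So the test has level $n^{-(k+r)}$.

**Step 4: The process.** Fix a theory $f$. For a frame $x$ and $i\in I$, let $x[i]$ be the last $i$ letters of $x$. We build a new frame $\Phi(x)$ from left to right. When the part already written is $y$, an *upset for $i$* means an upset under the forecast $f(x[i]y)$.

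- Start with all indices in $I$. At each common position, write a letter that is an upset for the largest number of remaining indices, and discard the other indices. At least $|I|/n^k\ge J$ indices remain at the end. Select $J$ of them.
- In the message positions, write a $\sigma$ for which $H_\sigma$ is bijective on the selected indices.
- In slot $H_\sigma(i)$, write successive upsets for the selected index $i$.
- Give the constrained positions their required letters, and write $0$ in all unused positions.

On a path that begins with $x[i]\Phi(x)$, we have $\tau=i$. The test therefore rejects $f$ on that path whenever $i$ is selected.

There are finitely many frames, so $\Phi$ has a cycle $x_1,\dots,x_m$. Repeat the word $x_1\cdots x_m$ forever, and start at a uniformly chosen one of its $mN$ positions. This process is stationary. Each frame contains at least $J$ starting positions that lead to rejection. Hence $f$ is rejected with probability at least $J/N=1/(r+2)$.

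**Step 5: The bounds in (3).** Since $\delta<1/n$, we have $L>1$. Take $\ell=\lceil L\rceil$, $k=\lfloor\log_n(\ell/2)\rfloor$ and $r=\ell-k$. Then $0\le k<n^k\le\ell/2\le r$ and $n^{-\ell}\le\delta$. So

$$1/\alpha_{\rm st}(\delta)\le r+2\le L-\log_nL+5 .$$

For the other bound, Proposition 1 gives $\alpha_{\rm st}(\delta)\le\beta=\beta(\delta)$. The second term in (2) is at least $(1-\beta)\log(1-\beta)\ge-\beta$. Dividing (2) by $\beta\log n$ therefore gives

$$1/\beta\ge L+\log_n\beta-\log_ne .$$

If $\beta\ge1/L$, the right side is at least $L-\log_nL-2$. If $\beta<1/L$, then $1/\beta>L$. ∎

### D. *Proof of Proposition 4*

Constants $c,C>0$ depend only on $n$ and may change from line to line. For $p\in\Delta(S)$, let $p(h)$ be the probability of $h$ under i.i.d. draws from $p$. Put $\mu(h)=\max_pp(h)$. The maximum is attained at the empirical frequencies of $h$.

A set of histories is *prefix-free* if no member is a proper prefix of another. Define

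$$W(x)=\sup\Big\{\sum_{h\in A}\mu(h)\ :\ A\text{ is prefix-free and }\mu\ge e^{-x}\text{ on }A\Big\}.$$

Sums of maximized likelihoods come from Shtarkov (1987). Here the sum is limited by likelihood rather than by sample size.

**Lemma A4.** *For large $x$, $c\kappa_n(x)\le W(x)\le C\kappa_n(x)$. The lower bound is achieved by a finite set $A$.*

*Proof.* Note that $\sum_{1\le j\le x}(x/j)^{(n-1)/2}$ has order $\kappa_n(x)$, and that multiplying $x$ by a constant does not change this order.

*Upper bound.* We find a set $\Gamma\subset\Delta(S)$ with at most $C\kappa_n(x)$ elements such that $\mu(h)\le C\max_{p\in\Gamma}p(h)$ whenever $\mu(h)\ge e^{-x}$. This suffices, because $\sum_{h\in A}p(h)\le1$ for prefix-free $A$. The $n$ point masses take care of constant histories.

Let $h$ be nonconstant, with length $t$, frequencies $\nu$, and $\mu(h)\ge e^{-x}$. Let $a$ be a most frequent outcome, and let $m$ be the number of letters different from $a$. Define $j\ge1$ by $2^{j-1}<t/m\le2^j$. Every $b\ne a$ has $\nu(b)\le\min\{1/2,2^{1-j}\}\le2^{-j/2}$. Thus $e^{-x}\le2^{-mj/2}$, and so $mj\le3x$. It follows that

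$$j\le3x\qquad\text{and}\qquad t\le T_j:=3x2^j/j .$$

Also $T_j\ge6x$. For $b\ne a$, put

$$i_b=\big\lfloor\sqrt{T_j\nu(b)}\big\rfloor+1,\qquad p(b)=i_b^2/T_j,$$

and give the remaining mass to $a$. Then $0\le p(b)-\nu(b)\le2i_b/T_j$, so $(p(b)-\nu(b))^2/p(b)\le4/T_j$. Since $i_b\le2\sqrt{T_j}$, we also have $|p(a)-\nu(a)|\le4n/\sqrt{T_j}$. In particular $p(a)\ge1/(2n)$ for large $x$. Therefore

$$\log\frac{\mu(h)}{p(h)}=t\sum_{b\in S}\nu(b)\log\frac{\nu(b)}{p(b)}\le t\sum_{b\in S}\frac{(\nu(b)-p(b))^2}{p(b)}\le C .$$

Finally, $T_j\nu(b)\le6x/j$ for $b\ne a$, so $i_b\le2\sqrt{6x/j}$. The number of distributions $p$ that can arise is at most $n\sum_{j\le3x}(2\sqrt{6x/j})^{n-1}\le C\kappa_n(x)$.

*Lower bound.* For each integer $1\le j\le x$, let $m=\lceil x/j\rceil$ and $T=2nm2^j$. Let $A_j$ consist of the histories $h=1^t0y$ such that $2^{j-1}\le t<2^j$ and $y\in S^T$ contains each outcome other than $1$ between $m$ and $2m$ times. Here $1^t$ denotes a run of $t$ ones. The union of the $A_j$ is finite. It is prefix-free, because the initial run determines the length of $h$.

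Let $\nu$ be the frequencies of $y$. Then $\nu(1)\ge1-2^{-j}$, and $\nu(b)\ge2^{-j}/(2n)$ for $b\ne1$. Using $(1-2^{-j})^{2^j}\ge1/4$, we obtain

$$\mu(h)\ge\frac{2^{-j}}{8n}\,\nu(y),\qquad \nu(y)\ge\Big(\frac{2^{-j}}{8n}\Big)^{2nm}.$$

Since $mj\le2x$, it follows that $\mu(h)\ge e^{-Cx}$.

By Stirling's formula, the sum of $\nu(y)$ over words with given counts $(k_b)_{b\in S}$ is at least $c\sqrt{T/\prod_bk_b}\ge cm^{-(n-1)/2}$. There are at least $m^{n-1}$ count vectors and $2^{j-1}$ values of $t$. Hence

$$\sum_{h\in A_j}\mu(h)\ge c\,m^{(n-1)/2}\ge c\,(x/j)^{(n-1)/2}.$$

Summing over $j$ gives $W(Cx)\ge c\kappa_n(x)$. Rescaling $x$ completes the proof. ∎

*Proof of the lower bound in Proposition 4.* Apply Lemma A4 with $x=\frac12\log(1/\delta)$. It gives a finite prefix-free set $A$ on which $\mu\ge\sqrt\delta$, with total weight $w_0=\sum_{h\in A}\mu(h)$ of order $\kappa_n(L)$. For any history $h$, let $w(h)$ be the sum of $\mu$ over the members of $A$ that begin with $h$.

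Given $f$, start at the empty history. At a history $h\notin A$, select the outcome $a$ that minimizes $f(h)[a]/w(ha)$ among those with $w(ha)>0$, breaking ties by the fixed order. Since $\sum_aw(ha)=w(h)$, the selected outcome satisfies $f(h)[a]\le w(ha)/w(h)$. Following the selected outcomes leads to some $h_f\in A$ with

$$P_f(h_f)\le\mu(h_f)/w_0 .$$

Let the loss be $\delta w_0/\mu(h_f)$ if the data begin with $h_f$, and zero otherwise. For small $\delta$ it is at most $\sqrt\delta\,w_0\le1$. It is prequential, because Alice can tell from the record whether each realized outcome was the selected one. It has a finite horizon and level $\delta$. Under the i.i.d. law that maximizes the probability of $h_f$, its expectation is $\delta w_0\ge c\delta\kappa_n(L)$. ∎

*Proof of the upper bound in Proposition 4.* We draw a theory at random, and show that some realization is good for all i.i.d. laws at once. By de Finetti's theorem, every exchangeable process is a mixture of these laws, so that realization proves the bound.

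Take $q$ from Lemma A1 with $q(\varnothing)\le2\delta$. At each record $z$ of length $t$, there is a finitely supported lottery over forecasts $p$ such that

$$E\,q(z,p,a)\le q(z)+\delta2^{-t-1}\quad\text{for every }a.$$

Otherwise, separate the convex hull of the vectors $(q(z,p,a))_{a\in S}$ from the set of vectors obeying these bounds. This gives $p^*\in\Delta(S)$ with $\sum_ap^*(a)q(z,p,a)>q(z)$ for all $p$, which contradicts (A1) at $p=p^*$.

Recursively draw $f(h)$ from the lottery at $z_f(h)$, using independent random numbers for different histories. Put

$$X(h)=q_f(h)+\delta2^{-|h|}\in[0,2].$$

Then $X(\varnothing)\le3\delta$, and $X(h)$ is determined by the draws at proper prefixes of $h$. Along each fixed path, $X$ is a supermartingale with respect to the draws.

The function $\mu$ is nonincreasing along paths, and $\mu(h)\ge n^{-|h|}$. It equals one on constant histories. If $h$ is nonconstant, then $\mu(h)\le1/|h|$, because $h$ has at least $|h|$ distinct, equally likely rearrangements.

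For $i\ge1$, let $A_i$ be the set of histories at which $\mu$ first falls to $2^{-i}$ or below. Define

$$Y_i(p)=\sum_{h\in A_i}p(h)X(h).$$

If $p$ is not a point mass, almost every path meets each $A_i$ exactly once, at dates that tend to infinity with $i$. Fatou's lemma then gives

$$E^p\varphi_f\le\liminf_iY_i(p). \tag{A5}$$

Let $i_0=\lceil3\log_2(1/\delta)\rceil$ and $T=2^{i_0}$. Every member of $A_{i_0}$ has the form $h'b$ with $\mu(h')>1/T$. Call it *short* if $|h'|<T$. Otherwise it has the form $a^tb$, with $t\ge T$ and $b\ne a$.

**Step 1: Short histories.** Let $h'b$ be short and let $t=|h'|$. Mix the maximizer for $h'$, with weight $t/(t+1)$, and the point mass at $b$, with weight $1/(t+1)$. This gives

$$\mu(h'b)\ge\frac{\mu(h')}{e(t+1)}\ge\frac1{eT^2}.$$

For every $p$, the short histories contribute at most $\sum_{h\text{ short}}\mu(h)X(h)$ to $Y_{i_0}(p)$. This sum does not depend on $p$, and its expectation is at most $3\delta W(\log(eT^2))$. By Lemma A4 and Markov's inequality, it is at most $C\delta\kappa_n(L)$ with probability at least $3/4$.

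**Step 2: Long initial runs.** By the maximal inequality for nonnegative supermartingales, with probability at least $3/4$,

$$X(a^t)\le12n\delta\quad\text{for all }a\text{ and }t. \tag{A6}$$

Fix $a\ne b$, and let $\xi_t=X(a^tb)-X(a^t)$. Then $|\xi_t|\le2$. The variable $\xi_t$ is determined by the draws at $a^0,\dots,a^t$, and it has nonpositive mean given the draws at $a^0,\dots,a^{t-1}$.

Put $Z_m=\sum_{t=T}^m\xi_t$. Azuma's inequality gives $\Pr(Z_m>\delta m)\le e^{-\delta^2m/8}$. Since $T\ge\delta^{-3}$, the sum of these bounds over $m\ge T$ tends to zero with $\delta$. So, outside an event of vanishing probability, $Z_m\le\delta m$ for all $m\ge T$ and all pairs $a\ne b$.

Suppose that this and (A6) hold, and that $\theta=p(a)<1$. Using $p(b)\le1-\theta$ and summing by parts,

$$\sum_{t\ge T}p(a^tb)X(a^tb)\le12n\delta+(1-\theta)^2\sum_{m\ge T}\theta^mZ_m\le(12n+1)\delta .$$

Together with Step 1, this gives $Y_{i_0}(p)\le C\delta\kappa_n(L)$ for every $p$ that is not a point mass.

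**Step 3: Later histories.** Fix $i\ge i_0$. If $h\in A_i\setminus A_{i+1}$, the members of $A_{i+1}$ that extend $h$ have length at most $2^{i+1}$, and they partition the paths through $h$. Hence

$$Y_{i+1}(p)-Y_i(p)=\sum_{h\in A_i\setminus A_{i+1}}\Big[\sum_{h'\in A_{i+1}\text{ extending }h}p(h')X(h')-p(h)X(h)\Big].$$

Condition on the draws at all proper prefixes of members of $A_i$. The bracketed terms are then independent and have nonpositive means. The term for $h$ lies in an interval of length $2p(h)$, and $\sum_{h\in A_i}p(h)^2\le2^{-i}$. For each fixed $p$, Hoeffding's inequality gives

$$\Pr\big(Y_{i+1}(p)-Y_i(p)>2^{-i/3}\big)\le\exp\big(-2^{i/3}/2\big).$$

The difference $Y_{i+1}(p)-Y_i(p)$ is the $p$-expectation of a function of the first $2^{i+1}$ outcomes, bounded by $2$ in absolute value. It is therefore Lipschitz in $p$, with constant $2^{i+2}$ for the $\ell^1$ norm.

Take a net of $\Delta(S)$ with radius $2^{-2i-2}$ and at most $C4^{ni}$ points, and apply a union bound. Outside an event of probability at most

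$$\sum_{i\ge i_0}C4^{ni}\exp\big(-2^{i/3}/2\big),$$

we have $Y_{i+1}(p)-Y_i(p)\le2\cdot2^{-i/3}$ for all $p$ and all $i\ge i_0$. The exceptional probability tends to zero with $\delta$. The bounds on the increments sum to less than $10\delta$.

**Step 4: Conclusion.** The exceptional events in Steps 1–3 have total probability at most $1/2+o(1)$. For small $\delta$, some theory avoids all of them. By (A5), it satisfies $E^p\varphi_f\le C\delta\kappa_n(L)$ whenever $p$ is not a point mass. For a point mass, (A6) gives $E^p\varphi_f\le12n\delta$. Neither the constants nor the threshold on $\delta$ depend on $\varphi$. ∎
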